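# Exactly Truthful Crowdsourcing Payments with Optimal Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to reward a crowd worker without ground truth is to pay her an estimate of her own accuracy. The incentive guarantee for the Bayesian version of this payment rests on approximations, covers a restricted class of deviations, and needs the number of tasks $M$ to be large but at most exponential in the number of workers $N$. We construct an estimate under which truthful reporting with high effort is an exact equilibrium for all $M\ge2$ and $N\ge3$, against every deviation and for every increasing utility of money. Its mean squared error is $(V+o(1))/M$ for an explicit constant $V$, uniformly in $N$. We prove that no mechanism that is truthful even in expectation has a smaller constant on any open set of parameters. The results extend to costly effort and to payments adjusted over time by a learning algorithm.

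## 1. Introduction

### 1.1. Motivation

The manuscript *Incentivizing High Quality Crowdsourcing Information using Bayesian Inference and Reinforcement Learning* (Anonymous) pays each worker according to an estimate of her probability of being correct (PoBC). Its Proposition 1 states that truthful reporting with high effort is a Nash equilibrium when $M\gg1$ and $(2p_H)^{2(N-1)}\ge M$, where $p_H$ is the PoBC under high effort. Hu et al. (2018) extend the statement to unequal workers and effort costs. These results leave two gaps:

- The two conditions pull in opposite directions. Ten workers with $p_H=0.6$ may receive at most 26 tasks, although $M$ must be large. The proofs also replace the estimate by the true PoBC, so they do not exclude small gains from deviating.
- Workers may only shirk or invert answers at rates that treat both labels alike. Yet a worker who always reports the more common label does no work and may be correct more often than an honest worker. Even the true fraction of correct labels is then an untruthful score, so it is unclear how accurate a truthful score can be.

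### 1.2. Contribution

We keep the payment rule of the manuscript and replace its estimator. This gives two main results:

- We remove both conditions on $M$ and the restriction on strategies. The honest payment first-order stochastically dominates the payment from any deviation. The estimate converges to the PoBC for every $N\ge3$, and the mechanism needs no knowledge of the model parameters.
- We determine the smallest asymptotic error of a truthful estimate, including its constant, and our mechanism attains it. The lower bound assumes only truthfulness in expectation against two simple families of deviations. Stochastic dominance against all deviations therefore costs nothing more to first order.

## 2. Related Work

Exact truthfulness alone is well understood (Dasgupta and Ghosh, 2013; Shnayder et al., 2016; Kong, 2020), including against deviations that couple tasks (Frongillo, 2026). Zhang et al. (2025) introduce stochastically dominant truthfulness. They achieve it by rounding scores into lotteries, following Miller et al. (2005), and for binary labels by enforcing label frequencies. Aznag et al. (2026) find the minimum-variance unbiased estimator of Kong's score for binary labels. All these scores measure association between workers, so a worker earns less when her peers are weaker.

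Other mechanisms remove this dependence. Goel and Faltings (2019) use some gold tasks, and Liu et al. (2020) learn the peers' error rates from sufficiently many reports. Without incentives, Bonald and Combes (2017) give minimax rates for estimating PoBCs in the one-coin model of Dawid and Skene (1979). To our knowledge, the optimal error under incentive constraints has not been determined before.

Our construction borrows several ideas. Recovering a PoBC from three pairwise moments follows Bonald and Combes (2017), and its refinement is Le Cam's one-step method (van der Vaart, 1998). That independent noise can turn a larger mean into stochastic dominance is due to Tarsney (2018) and Pomatto et al. (2020). Subtracting a shuffled score adapts the penalty of Dasgupta and Ghosh (2013). Mixing a nearly truthful mechanism with a strictly truthful one appears in Nissim et al. (2012).

## 3. Problem Formulation

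At each time step, $N\ge3$ workers label the same $M$ fresh tasks. The true labels $Y_j\in\{\pm1\}$ are independent with mean $\mu$. With high effort, worker $i$ observes $Y_j$ with probability $p_i$ and $-Y_j$ otherwise, with independent errors. With low effort she observes a fair coin, and we say that she *skips* the task. Put $\theta_i=2p_i-1$. The unknown parameter is

$$\vartheta=(\mu,\theta_1,\dots,\theta_N)\in\Theta=(-1,1)\times(0,1)^N .$$

We write $\Theta_\delta$ for the subset where $|\mu|\le1-\delta$ and all $\theta_i\in[\delta,1-\delta]$.

By symmetry we describe everything for worker 1, assuming that her peers are *honest*, meaning truthful with high effort. Let $Z_j=(Z_{2j},\dots,Z_{Nj})$ be their labels on task $j$. Let $X\in\{\pm1\}^M$ be what worker 1 would observe with high effort. A strategy produces a report from $X$ and independent randomness in any way. This includes adaptive skipping. A *score* is a possibly randomized function $S(r,z)$ of her report and the peers' labels. It is meant to estimate $\theta_1$.

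To state the optimal error, we let worker 1 lean toward one label, so that her report has conditional mean $\theta_1Y+\beta$. The labels on one task then have the law

$$Q_{\vartheta,\beta}(x,z)=\sum_{y=\pm1}\frac{1+\mu y}{2}\cdot\frac{1+x(\theta_1y+\beta)}{2}\prod_{k\ge2}\frac{1+\theta_kyz_k}{2}.\tag{1}$$

Let $\dot\ell=\nabla_{(\vartheta,\beta)}\log Q_{\vartheta,\beta}$ at $\beta=0$, and let $I=\mathbb E[\dot\ell\dot\ell^\top]$ be the Fisher information. Section 4.2 shows that $I$ is invertible. With $e_1,e_\beta$ the unit vectors of $\theta_1,\beta$, define for $\gamma\in[0,1]$

$$V(\vartheta,\kappa)=(e_1+\kappa e_\beta)^\top I^{-1}(e_1+\kappa e_\beta),\qquad V_\gamma(\vartheta)=\min_{|\kappa|\le(1-\gamma)\theta_1}V(\vartheta,\kappa).\tag{2}$$

By the Schur complement formula, the unconstrained minimum over $\kappa$ is the ordinary Cramér–Rao bound for $\theta_1$ when $\beta=0$ is known. The requester chooses $\gamma$ to set how strongly skipping is penalized. The choice $\gamma=0$ asks only for truthfulness.

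## 4. Incentive Mechanism for Crowdsourcing

The design faces three obstacles. An efficient estimator may reward biased reports. A larger mean does not imply stochastic dominance. Finally, incentives vanish as workers become uninformative, so even an exponentially small error can destroy exact truthfulness. Section 4.2 handles the first obstacle, and Section 4.3 handles the other two.

### 4.1. Payment Rule

Given a score $S_i\in[0,1]$, we estimate the PoBC by $\tilde p_i=(1+S_i)/2$ and pay

$$P_i=M\,[\,a(\tilde p_i-1/2)+b\,],$$

where $a>0$ is the scaling factor and $b\ge0$ is the base payment. We first build a score from workers $1,\dots,n$ and a tolerance $\epsilon\le1/5$, using the notation of Section 3 with $n\ge3$ in place of $N$. Section 4.3 then chooses $n$ and $\epsilon$.

### 4.2. Inference

Let $Q$ be a real vector indexed by $\{\pm1\}^n$ with total mass one. Write $m_k$ for its coordinate means, $m_{23}$ for the mean product of coordinates 2 and 3, and $C_{kl}$ for its covariances. On the open set $\Omega=\{C_{12},C_{13},C_{23},m_{23}>0\}$, define the smooth map $T(Q)=(\vartheta(Q),\beta(Q))$ by

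$$\theta_1=\frac{\sqrt{C_{12}C_{13}m_{23}}}{C_{23}},\quad \theta_k=\frac{m_{23}C_{1k}}{C_{23}\theta_1}\ (k\ge2),\quad \mu=\frac{m_2}{\theta_2},\quad \beta=m_1-\mu\theta_1.\tag{3}$$

We read Equation 1 as a polynomial in arbitrary real parameters. It gives $C_{kl}=(1-\mu^2)\theta_k\theta_l$ for $k\ne l$, $m_{23}=\theta_2\theta_3$, $m_2=\mu\theta_2$ and $m_1=\mu\theta_1+\beta$. Hence $T(Q_{\vartheta,\beta})=(\vartheta,\beta)$ whenever $|\mu|<1$ and $\theta_1,\theta_2,\theta_3>0$. In particular, the Jacobian of the model is injective, so $I$ is positive definite on $\Theta$.

Choose $\alpha\in[0,1-\gamma]$ with $\alpha<1$, and a smooth function $\kappa(\vartheta)$ supported in $\Theta_\epsilon$, such that

$$|\kappa(\vartheta)|\le\alpha\max(\theta_1,0),\qquad V(\vartheta,\kappa(\vartheta))\le V_\gamma(\vartheta)+\epsilon\ \text{ on }\Theta_{2\epsilon}.\tag{4}$$

This is possible because the minimizer in Equation 2 is continuous in $\vartheta$. We shrink its ratio to $\theta_1$ slightly, mollify that ratio, and apply a cutoff. Next choose $w>0$ with

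$$w\,(1+\sup|\partial_{\theta_1}\kappa|)\le\epsilon(1-\alpha),\tag{5}$$

and set

$$\chi(\beta)=w\tanh(\beta/w),\qquad F(\vartheta,\beta)=\theta_1+\kappa(\vartheta)\chi(\beta).$$

Finally, let $\psi_\vartheta=(e_1+\kappa(\vartheta)e_\beta)^\top I^{-1}\dot\ell$ on $\Theta_{2\epsilon}$, viewed as a vector indexed by $\{\pm1\}^n$. Extend it smoothly in $\vartheta$ with support in $\Theta_\epsilon$. Our estimator is

$$f(Q)=F(T(Q))+\psi_{\vartheta(Q)}\cdot\big(Q-Q_{T(Q)}\big)\quad\text{on }\Omega,\tag{6}$$

and $f=0$ elsewhere. We apply it to the empirical distribution $\hat Q_r$ of the pairs $(r_j,z_j)$, whose covariances we denote by $\hat C_{kl}$.

### 4.3. Randomization

Let $\epsilon=v_0<\dots<v_{M^2}=1$ be equally spaced. Put $h=M^{-3/4}$ and $\Phi(s)=1/(1+e^{-s})$. For $0\le l<M^2$, define

$$G_l(r,z)=g(z)\,\Phi\Big(\frac{f(\hat Q_r)-v_l}{h}\Big),\qquad g(z)=\exp\big(-\sqrt M\,(4\epsilon^3-\hat C_{23})_+\big).$$

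These are the tail probabilities $\Pr(S^0>v_l)$ of a *raw score* $S^0$. With probability $g(z)$, the raw score is $\min(1,f(\hat Q_r)+h\xi)$ rounded up to the grid, where $\xi$ is standard logistic. Otherwise it is $\epsilon$.

Let $\bar G_l(r,z)$ be the average of $G_l(\pi r,z)$ over all permutations $\pi$ of the tasks, and let

$$D(r,z)=\frac12+\frac1{2(n-1)}\sum_{k=2}^n\hat C_{1k}\in[0,1].$$

The *$(n,\epsilon)$-score* $S$ takes values in the grid and has tail probabilities

$$\Pr(S>v_l\mid r,z)=(1-2M^{-2})(G_l-\bar G_l)+M^{-4}(M^2-l)+M^{-2}D.\tag{7}$$

Lemma 1 below gives $\bar G_l\le M^{-4}$ for large $M$. The right side is then non-increasing in $l$ and lies in $[0,1]$, so it defines a distribution. Its tails differ from those of $S^0$ by at most $3M^{-2}$.

For integers $L\ge5$, choose increasing thresholds $M_L$ such that, for $M\ge M_L$, Equation 7 is valid and Lemmas 4–6 below hold with $\epsilon=1/L$ and every $3\le n\le L$. These thresholds depend only on $L$ and $\gamma$. When $M_L\le M<M_{L+1}$, our mechanism uses the $(\min(N,L),1/L)$-score. When $M<M_5$, it draws $S\in\{0,1\}$ with mean $D$, taking $n=3$.

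### 4.4. Reinforcement Adjustment

At step $t$, worker $i$ receives her own scaling factor $a_i^t\in[a_{\min},a_{\max}]$. Any learning algorithm may choose it, provided that its inputs are computed from the earlier labels of the other workers. This separation follows Liu and Chen (2017).

## 5. Game-Theoretic Analysis

Our main results are the following three propositions.

**Proposition 1.** *For every $\gamma\in[0,1]$, the mechanism has these properties.*

*(a) For all $M\ge2$, $N\ge3$, $\vartheta\in\Theta$, $x,r\in\{\pm1\}^M$ and $v\in\mathbb R$,*

$$\Pr(S(r,Z)>v\mid X=x)\le\Pr(S(x,Z)>v\mid X=x).\tag{8}$$

*If $x$ contains both labels, every $r\ne x$ has a strictly smaller conditional expected score.*

*(b) Under honest play, $M\,\mathbb E(S-\theta_1)^2=V_\gamma(\vartheta)+o(1)$.*

*(c) A worker who skips a set $U$ of tasks chosen in advance loses at least $(\gamma\theta_1-o(1))|U|/M$ in expected score, however she reports.*

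*For each $\delta>0$, the $o(1)$ terms vanish as $M\to\infty$, uniformly over $N\ge3$, $\vartheta\in\Theta_\delta$ and strategies.*

**Proposition 2.** *Fix $N\ge3$, $\gamma\in[0,1]$ and a nonempty open set $O\subset\Theta$. Let $S_M$ be any scores with finite variance, and let $\eta_M\to0$. Consider the deviation that, independently on each task with probability $q$, skips and reports $\sigma$. Suppose that it loses at least $(\gamma\theta_1-\eta_M)q$ in expected score for all $\vartheta\in O$, $q\in[0,1]$ and $\sigma=\pm1$. Then*

$$\liminf_{M\to\infty}\ \sup_{\vartheta\in O}M\,\mathbb E(S_M-\theta_1)^2\ \ge\ \sup_{\vartheta\in O}V_\gamma(\vartheta).$$

**Proposition 3.** *Suppose the other workers are always honest. For every adjustment algorithm in Section 4.4, every $\rho\in[0,1)$ and every non-decreasing $u$, permanent honesty maximizes $\mathbb E\sum_t\rho^tu(P_i^t)$.*

Part (a) makes honesty an exact Nash equilibrium for all increasing utilities of money. Every score that is truthful in expectation satisfies the hypothesis of Proposition 2 with $\gamma=0$. Every score with property (c) satisfies it with that $\gamma$ on open subsets of $\Theta_\delta$. Thus the constant in (b) is optimal. For $\tilde p_1$, the corresponding constant is $V_\gamma/4$.

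Part (c) covers effort costs. Suppose that a risk-neutral worker pays $c_i$ per task and chooses her effort before observing, as in Hu et al. (2018). Honesty is then an exact best response for large $M$ whenever $a\gamma(p_i-1/2)>c_i$. At $\gamma=1$ this is their threshold on $a$, without their upper bound on $M$.

The optimal constant has a closed form in large crowds. Lemma 7 shows that, as $N\to\infty$, it tends to

$$V^\infty_\gamma=(1-\theta_1^2)\left[1+\frac{\big(|\mu|-(1-\gamma)\theta_1\big)_+^2}{1-\mu^2}\right].\tag{9}$$

The bracket is the price of incentives relative to the Cramér–Rao bound. At $\gamma=0$, it exceeds one exactly when the more common label has probability above $p_1$. For $p_1=0.7$ and a 95% majority label, it is about 2.3 at $\gamma=0$ and 5.3 at $\gamma=1$.

Neither remaining restriction in Proposition 1 can be dropped. With two workers and $\mu=0$, only $\theta_1\theta_2$ is identifiable. Ties at constant $x$ are also forced. Letting $\theta_1\downarrow0$ in Equation 8 shows that all reports tie when the $Z_j$ are i.i.d. from the model, and conditioning on a constant $x$ only changes $\mu$.

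### 5.1. Proof for Proposition 1

In Lemmas 1–6, we fix $n$ and $\epsilon$. All constants, and the meaning of "large $M$", depend only on $n,\epsilon,\gamma$, and never on $\vartheta,x,r,l$. A quantity is *negligible* if it is at most $e^{-c\sqrt M}$ for some such $c>0$ and all large $M$. Norms of distributions are $\ell_1$ norms.

We use the inequality of Hoeffding (1963). A sum of $k$ independent variables, or of $k$ draws without replacement, each confined to an interval of length $B$, exceeds its mean by $s$ with probability at most $\exp(-2s^2/(kB^2))$. Given $X=x$, the $Z_j$ are independent. Hence, with $\bar Q_r=\mathbb E[\hat Q_r\mid X=x]$,

$$\Pr\big(\|\hat Q_r-\bar Q_r\|>M^{-1/4}\mid X=x\big)\ \text{ is negligible}.\tag{10}$$

Put $\eta=\epsilon^8$ and $\gamma'=(1-\epsilon)(1-\alpha)$, so that $\gamma'>0$ and $\gamma'\ge\gamma-\epsilon$. Also put

$$\omega=\Pr(Y_j=1\mid X_j=1)-\Pr(Y_j=1\mid X_j=-1)>0.$$

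Then $\mathbb E[Y_j\mid X=x]$ is an affine function of $x_j$ with slope $\omega$, and $\mathbb E[Z_{kj}\mid X=x]$ has slope $\omega\theta_k$.

We first show that weakly correlated labels almost always receive the lowest raw score.

**Lemma 1.** *If $\min(\hat C_{12},\hat C_{23})\le\eta$, then $G_l(r,z)$ is negligible. Moreover, $\bar G_l(r,z)$ is negligible for all $r,z$.*

*Proof.* If $\hat C_{23}\le2\epsilon^3$, then $g\le\exp(-2\epsilon^3\sqrt M)$. Otherwise $\hat C_{12}\le\eta$. In that case either $\hat Q_r\notin\Omega$, or $\theta_1(\hat Q_r)\le\sqrt\eta/(2\epsilon^3)=\epsilon/2$, where $\kappa$ and $\psi$ vanish. Thus $f\le\epsilon/2$ and $G_l\le e^{-\epsilon/(2h)}$.

Next, $\hat C_{12}=\frac2M\sum_{j:r_j=1}(z_{2j}-\bar z_2)$, where $\bar z_2$ is the average label of worker 2. After a uniform permutation of $r$, this is a centered sum of draws without replacement. It exceeds $\eta$ with probability at most $e^{-M\eta^2/8}$, so the first claim gives the second. □

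We next describe the average effect of a lie. This must be done for atypical $x$ as well as typical $x$. For nonconstant $x$, let $M_\sigma$ count the tasks with $x_j=\sigma$, and let $u_\sigma$ be the fraction of them on which $r_j\ne x_j$. Put $d=u_++u_-$.

**Lemma 2.** *For nonconstant $x$, there are $\mu_x\in(-1,1)$, $\theta_x>0$ and $\beta_x$, independent of $r$, such that $\bar Q_r=Q_{\vartheta',\beta'}$ with*

$$\vartheta'=(\mu_x,\theta',\theta_2,\dots,\theta_n),\quad\theta'=(1-d)\theta_x,\quad\beta'=(1-d)\beta_x+u_--u_+.$$

*The function $H(u_+,u_-)=F(\vartheta',\beta')$ satisfies $\partial H/\partial u_\sigma\le-\gamma'\theta_x$ on $[0,1]^2$.*

*Proof.* Condition on $X=x$, and draw a uniform task $J$. Let $\mu_x=\mathbb EY_J$, and write $\mathbb E[x_J\mid Y_J]=\theta_xY_J+\beta_x$. Then $|\beta_x|\le1$. Also $\theta_x>0$, because $\mathrm{Cov}(x_J,Y_J)=\omega\mathrm{Var}(x_J)>0$. Given $x_J$, the index $J$ is independent of $Y_J$, so

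$$\mathbb E[r_J\mid x_J,Y_J]=(1-d)x_J+u_--u_+.$$

Given $(J,Y_J)$, the peers' labels have their usual product law. This proves the formula for $\bar Q_r$.

Differentiation gives

$$\frac{\partial H}{\partial u_\sigma}=-\theta_x\big(1+\chi(\beta')\,\partial_{\theta_1}\kappa(\vartheta')\big)-\sigma(1+\sigma\beta_x)\,\kappa(\vartheta')\chi'(\beta').$$

If $d\ge1$, then $\kappa(\vartheta')=0$. If $d<1$, Equation 4 and the identity $1+\sigma\beta'=(1-d)(1+\sigma\beta_x)+2u_{-\sigma}$ give

$$(1+\sigma\beta_x)|\kappa(\vartheta')|\le\alpha\theta_x(1+|\beta'|).$$

We have $|\chi|\le w$ and $0\le(1+|\beta|)\chi'(\beta)\le1+w$. The derivative is therefore at most

$$-\theta_x\big[1-w\sup|\partial_{\theta_1}\kappa|-\alpha(1+w)\big],$$

which is at most $-\gamma'\theta_x$ by Equation 5. □

Let $\mathcal K$ be the set of probability vectors $Q_{\vartheta,\beta}$ with $\vartheta$ in the closure of $\Theta$, $|\beta|\le1$ and $C_{12},C_{23}\ge\eta/2$. On this set, each of $1-\mu^2,\theta_1,\theta_2,\theta_3$ is at least $\eta/2$. Thus $\mathcal K$ is a compact subset of $\Omega$, and $f$ and $T$ have bounded first and second derivatives on a fixed neighborhood of it.

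**Lemma 3.** *For nonconstant $x$ and any $r$, the gain $\mathbb E[G_l(r,Z)-G_l(x,Z)\mid X=x]$ is at most a negligible quantity.*

*Proof.* We pass from $x$ to the final report in at most $M$ single changes. It suffices to bound the gain of one change $r\to r'$, where $r_j=x_j=\sigma$ and $r'_j=-\sigma$.

If $\bar Q_r\notin\mathcal K$, then one of its covariances $C_{12},C_{23}$ is below $\eta/2$. Since $\|\hat Q_{r'}-\hat Q_r\|\le2/M$, Equation 10 and Lemma 1 make $\mathbb E[G_l(r',Z)\mid X=x]$ negligible.

Suppose now that $\bar Q_r\in\mathcal K$, so $\theta_x\ge\theta'\ge\eta/2$. The second term of Equation 6 vanishes on the model, and $\bar Q_r$ is affine in $(u_+,u_-)$. Lemma 2 therefore gives

$$\nabla f(\bar Q_r)\cdot(\bar Q_{r'}-\bar Q_r)=\frac1{M_\sigma}\frac{\partial H}{\partial u_\sigma}\le-\frac{\gamma'\eta}{2M}.$$

Condition also on the peers' labels $Z_{-j}$ on the other tasks. Outside an event of negligible probability, $\|\hat Q_r-\bar Q_r\|\le2M^{-1/4}$ for every value of $Z_j$. The vector $\hat Q_{r'}-\hat Q_r$ depends only on $Z_j$ and has mean $\bar Q_{r'}-\bar Q_r$. By Taylor's theorem, $\Delta=f(\hat Q_{r'})-f(\hat Q_r)$ satisfies

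$$|\Delta|=O(M^{-1}),\qquad\mathbb E[\Delta\mid X=x,Z_{-j}]\le-\frac{\gamma'\eta}{2M}+O(M^{-5/4}).$$

By the mean value theorem, $G_l(r',Z)-G_l(r,Z)=W\Delta$ with $W=g(Z)\Phi'(\zeta)/h$, where $\zeta$ lies between the two arguments of $\Phi$. As $Z_j$ varies, $\log g$ changes by $O(M^{-1/2})$ and $\zeta$ changes by $O(1/(Mh))=O(M^{-1/4})$. Since $\log\Phi'$ is 1-Lipschitz, we have $W=W_0(1+O(M^{-1/4}))$ for some $W_0>0$ that does not depend on $Z_j$. The conditional gain is thus at most

$$W_0\Big(-\frac{\gamma'\eta}{2M}+O(M^{-5/4})\Big),$$

which is negative for large $M$. □

The remaining error could still exceed the incentive of a nearly uninformative worker. Subtracting $\bar G_l$ makes the error proportional to that incentive.

**Lemma 4.** *For large $M$, the $(n,\epsilon)$-score has property (a) on all of $\Theta$. The binary score with mean $D$ has it for every $M\ge2$.*

*Proof.* Put $\lambda=\omega\sum_{k=2}^n\theta_k>0$, and let $\bar x$ be the average of $x$. Then

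$$\mathbb E[D(r,Z)\mid X=x]=\frac12+\frac{\lambda}{2(n-1)M}\sum_jr_j(x_j-\bar x).$$

For constant $x$, this does not depend on $r$. For nonconstant $x$, we have $x_j(x_j-\bar x)\ge2/M$, so every $r\ne x$ satisfies

$$\mathbb E[D(x,Z)-D(r,Z)\mid X=x]\ge\frac{2\lambda}{(n-1)M^2}.\tag{11}$$

This proves the claim for the binary score.

Write $\Gamma(r,x)=\mathbb E[(G_l-\bar G_l)(r,Z)\mid X=x]$. For constant $x$, the $Z_j$ are i.i.d. Since $G_l(\pi r,\pi z)=G_l(r,z)$, we get $\Gamma(r,x)=0$, and all reports tie. For nonconstant $x$, we claim that

$$\Gamma(r,x)-\Gamma(x,x)\le\lambda\nu_M\tag{12}$$

for a negligible $\nu_M$. If $\lambda\ge\eta/2$, this follows from Lemmas 1 and 3.

Suppose $\lambda<\eta/2$. Move the second argument of $\Gamma$ from $(-1,\dots,-1)$ to $x$, one coordinate at a time. A change in coordinate $j$ alters only the law of $Z_j$. The laws of $Z_j$ given $Y_j=\pm1$ are at distance at most $2\sum_{k\ge2}\theta_k$, so its laws given $X_j=\pm1$ are at distance at most $2\lambda$. A step from an intermediate vector $x'$ therefore changes $\Gamma$ by at most

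$$2\lambda\max_z\mathbb E[(G_l+\bar G_l)(r,Z)\mid X=x',Z_j=z].$$

Under this conditioning, $\hat C_{12}$ has mean at most $\omega\theta_2+4/M\le\eta/2+4/M$. It is a sum of independent terms of size $O(1/M)$, so it exceeds $\eta$ with negligible probability. By Lemma 1, the displayed expectation is negligible. Summing at most $M$ steps shows that $|\Gamma(r,x)|/\lambda$ is negligible for every $r$, which proves Equation 12.

By Equations 7, 11 and 12, a lie lowers every tail probability $\Pr(S>v_l\mid X=x)$ by at least

$$\lambda\Big(\frac{2}{(n-1)M^4}-\nu_M\Big).$$

This is positive once $M$ exceeds a threshold that does not depend on $\vartheta$. □

We now turn to accuracy and effort. For $\vartheta\in\Theta_{2\epsilon}$, the law $Q=Q_{\vartheta,0}$ has $C_{12},C_{23}\ge8\epsilon^3$ and $f(Q)=\theta_1\in[2\epsilon,1-2\epsilon]$. So when $\hat Q_r$ is near $Q$ and $h|\xi|\le M^{-1/4}$, we have $g=1$ and

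$$S^0=f(\hat Q_r)+h\xi+O(M^{-2}).\tag{13}$$

The event $h|\xi|>M^{-1/4}$ has negligible probability. Replacing $S^0$ by $S$ changes means and mean squared errors by $O(M^{-2})$.

**Lemma 5.** *For large $M$, honest play gives $|M\,\mathbb E(S-\theta_1)^2-V_\gamma(\vartheta)|\le2\epsilon$ on $\Theta_{2\epsilon}$.*

*Proof.* Put $c=e_1+\kappa(\vartheta)e_\beta$, so that $\nabla F(\vartheta,0)=c$. Let $\dot Q$ be the Jacobian of Equation 1. Then $\psi_\vartheta^\top\dot Q=\mathbb E[\psi_\vartheta\dot\ell^\top]=c^\top$. For any direction $v$ of total mass zero, Equation 6 gives

$$\nabla f(Q)\cdot v=c^\top T'(Q)v+\psi_\vartheta\cdot\big(v-\dot Q\,T'(Q)v\big)=\psi_\vartheta\cdot v.$$

Under honest play, $\hat Q_X$ is the empirical law of $M$ independent draws from $Q$. Hence $\mathbb E\|\hat Q_X-Q\|^4=O(M^{-2})$, and $\|\hat Q_X-Q\|>M^{-1/4}$ has negligible probability. By Equation 13 and Taylor's theorem, $S^0-\theta_1$ equals $\psi_\vartheta\cdot(\hat Q_X-Q)$ plus a remainder of $L^2$ norm $O(M^{-3/4})$. The linear term has mean zero and variance $V(\vartheta,\kappa(\vartheta))/M$. By Equation 4, $V(\vartheta,\kappa(\vartheta))$ lies in $[V_\gamma,V_\gamma+\epsilon]$. □

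**Lemma 6.** *For large $M$ and $\vartheta\in\Theta_{2\epsilon}$, any strategy that skips a fixed set $U$ loses at least $(\gamma\theta_1-2\epsilon)|U|/M$ in expected score.*

*Proof.* By Lemma 4, we may assume $U\ne\emptyset$ and $\gamma\theta_1>2\epsilon$. Call $x$ *typical* if $|\bar x-\mu\theta_1|\le M^{-1/4}$. Atypical vectors have negligible probability, and the conditional loss on them is nonnegative.

For typical $x$, we have $\bar Q_x=Q+O(M^{-1/4})$. Applying $T$ shows that $\theta_x$ and $H(0,0)$ both equal $\theta_1+O(M^{-1/4})$. We claim that every $r\ne x$ satisfies

$$\mathbb E[S(x,Z)-S(r,Z)\mid X=x]\ge(\gamma\theta_1-\epsilon-o(1))\min(d,1).\tag{14}$$

Suppose first that $d\le M^{-1/8}$. Since $\|\hat Q_x-\hat Q_r\|\le2d$, Equations 10 and 13 show that the loss equals

$$\nabla f(\bar Q_x)\cdot(\bar Q_x-\bar Q_r)+O(dM^{-1/8}+M^{-2}).$$

The first term is at least $\gamma'\theta_xd$ by Lemma 2. The error is $o(d)$ because $d\ge1/M$.

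Suppose next that $d>M^{-1/8}$. The honest conditional mean is $H(0,0)+O(M^{-1/4})$. The conditional mean under $r$ is at most $\max(\epsilon,H(u_+,u_-))+O(M^{-1/4})$. This follows from Equation 10, using smoothness if $\bar Q_r\in\mathcal K$ and Lemma 1 otherwise. By Lemma 2, the loss is at least

$$\min\big(H(0,0)-\epsilon,\ \gamma'\theta_xd\big)-O(M^{-1/4}),$$

which completes the proof of Equation 14.

Let $R$ be the report and $q_\sigma=\Pr(X_j=\sigma)\ge\epsilon$. For typical $X$, we have $d\ge(1-o(1))d^*$, where

$$d^*=\sum_{j\in U}\frac{\mathbb 1(X_j\ne R_j)}{Mq_{X_j}}.$$

The report is independent of $(X_j)_{j\in U}$. Given $R$, the terms are thus independent, have mean $1/M$, and are at most $1/(\epsilon M)$. If $|U|\le\epsilon M$, then $d^*\le1$. Otherwise $\mathbb E(d^*-1)_+\le(\epsilon M)^{-1/2}=o(|U|/M)$, because $d^*$ has mean at most one and variance at most $1/(\epsilon M)$. In both cases, $\mathbb E\min(d^*,1)\ge(1-o(1))|U|/M$. Averaging Equation 14 finishes the proof. □

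Lastly, we show that ignoring most of a very large crowd loses little.

**Lemma 7.** *As $N\to\infty$, $V_\gamma(\vartheta)-V_\gamma^\infty\to0$ uniformly on $\Theta_\delta$.*

*Proof.* Let $\dot\ell^c$ and $I^c$ be the log-likelihood gradient and the information when $Y$ is also observed. The matrix $I^c$ is block diagonal. Its entries for $\mu$ and for $\theta_k$ with $k\ge2$ are at least one, and its block for $(\theta_1,\beta)$ is

$$\frac1{1-\theta_1^2}\begin{pmatrix}1&\mu\\ \mu&1\end{pmatrix}.$$

So its eigenvalues are at least $\delta$. With $I^c$ in place of $I$, the quadratic in Equation 2 becomes $(1-\theta_1^2)[1+(\kappa-\mu)^2/(1-\mu^2)]$, whose constrained minimum is Equation 9.

We have $\dot\ell=\mathbb E[\dot\ell^c\mid\text{labels}]$. Hence $I^c-I$ is positive semidefinite, and its trace is the least mean squared error of predicting $\dot\ell^c$ from the labels. Predict it by substituting the majority vote for $Y$. The vote errs with probability at most $e^{-N\delta^2/2}$, and the $N+2$ coordinates of $\dot\ell^c$ are bounded by $1/\delta$. Therefore

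$$\big(1-4(N+2)\delta^{-3}e^{-N\delta^2/2}\big)I^c\preceq I\preceq I^c.$$

Inverting these inequalities proves the lemma. □

Lemma 4 gives part (a) for every $M\ge2$. As $M\to\infty$, the level $L$ tends to infinity, so eventually $\Theta_\delta\subset\Theta_{2/L}$. Lemma 6 then gives (c), and Lemma 5 gives (b) when $N\le L$. When $N>L$, Lemma 7 shows that the constants for $L$ and for $N$ workers are both within $o(1)$ of $V_\gamma^\infty$. This concludes Proposition 1.

### 5.2. Proof for Proposition 2

Let $\phi_M(\vartheta,\beta)$ be the expected score when the tasks are i.i.d. from Equation 1. It is a polynomial. The stated deviation changes $(\theta_1,0)$ into $((1-q)\theta_1,q\sigma)$. Differentiating at $q=0$ for both values of $\sigma$ gives, at $\beta=0$,

$$|\partial_\beta\phi_M|\le\theta_1(\partial_{\theta_1}\phi_M-\gamma)+\eta_M\quad\text{on }O.\tag{15}$$

Assume that the lower limit is finite, and pass to a subsequence attaining it. The bias $B_M(\vartheta)=\phi_M(\vartheta,0)-\theta_1$ is then $O(M^{-1/2})$ uniformly on $O$. Fix $\vartheta^0\in O$, and let $\vartheta^M$ minimize

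$$B_M(\vartheta)+M^{-1/4}\|\vartheta-\vartheta^0\|_2^2$$

over a fixed closed ball in $O$ centered at $\vartheta^0$. Comparison with the center shows that $\vartheta^M\to\vartheta^0$. The minimizer is thus eventually interior, and its first-order condition gives $\nabla B_M(\vartheta^M)\to0$.

By Equation 15, along a further subsequence $\nabla\phi_M(\vartheta^M,0)\to e_1+\kappa e_\beta$ for some $|\kappa|\le(1-\gamma)\theta_1^0$. Since $\nabla\phi_M=\mathrm{Cov}(S_M,\sum_j\dot\ell(X_j,Z_j))$, the Cauchy–Schwarz inequality gives

$$M\,\mathrm{Var}(S_M)\ge\nabla\phi_M^\top I^{-1}\nabla\phi_M.$$

At $\vartheta^M$, the right side tends to $V(\vartheta^0,\kappa)\ge V_\gamma(\vartheta^0)$. As $\vartheta^0$ was arbitrary, this concludes Proposition 2.

### 5.3. Proof for Proposition 3

When the peers are always honest, the sequence $(a_i^t)$ does not depend on the strategy of worker $i$. Condition on the history before step $t$ and on $a_i^t$. The new tasks are independent of both, so Proposition 1(a) bounds her expected utility at step $t$ by that of honest play at the same scaling factor. Summing over $t$ concludes Proposition 3.

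The same argument with part (c) covers risk-neutral workers who choose costly effort at the start of each step, provided that $a_{\min}\gamma(p_i-1/2)>c_i$ and $M$ is large. Unlike Proposition 2 of the manuscript, this needs no gap between the available scaling factors. It does need a separate factor for each worker.

## 6. An Explicit Rule and Limitations

We have not computed the thresholds $M_L$, and we expect them to be large. The following rule gives up the optimal constant in exchange for linear running time and an explicit bound.

Let $M\ge6$, and form three groups of $\lfloor M/6\rfloor$ disjoint task pairs. For each pair $(j,j')$ in group $k\in\{2,3\}$, draw an independent sign with mean $(r_j-r_{j'})(z_{kj}-z_{kj'})/4$. Let $A_k$ be the average of these signs. In group 1, let $A_1$ be the average of $(z_{2j}-z_{2j'})(z_{3j}-z_{3j'})/4$, and let $A_0$ be the average of $z_{2j}z_{3j}$. Set

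$$S=\min\Big(1,\ \sqrt{(A_0)_+(A_2)_+(A_3)_+}\,\big/A_1\Big)$$

if $A_1>0$, and $S=0$ otherwise.

**Proposition 4.** *This score satisfies Equation 8 for all $\vartheta\in\Theta$. Under honest play, with $c=\min(C_{12},C_{13},C_{23})$,*

$$\mathbb E(S-\theta_1)^2\le\frac{256}{c^2\lfloor M/6\rfloor}.$$

*Proof.* Given $X=x$, the signs are independent of each other and of $(A_0,A_1)$. Each has mean $\omega\theta_k(r_j-r_{j'})(x_j-x_{j'})/4$, which is largest at $r=x$. The score is non-decreasing in every sign, so Equation 8 holds.

Under honest play, $A_0,\dots,A_3$ have means $m_{23},C_{23}/2,C_{12}/2,C_{13}/2$, each at least $c/2$. At these values the formula returns $\theta_1$. Let $\varepsilon$ be the largest of the four relative errors. Each average has variance at most $1/\lfloor M/6\rfloor$, so $\mathbb E\varepsilon^2\le16/(c^2\lfloor M/6\rfloor)$. For $\varepsilon\le1/4$,

$$1-4\varepsilon\le\frac{(1-\varepsilon)^{3/2}}{1+\varepsilon}\le\frac{(1+\varepsilon)^{3/2}}{1-\varepsilon}\le1+4\varepsilon,$$

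and hence $|S-\theta_1|\le4\varepsilon$. The same bound is trivial for $\varepsilon>1/4$. □

All our results concern binary labels, conditionally independent workers and unilateral deviations. They do not exclude other equilibria, such as all workers inverting their labels. They also do not decide whether the manuscript's Gibbs estimator is truthful within its restricted strategy class once its conditions on $M$ are dropped.

## References

Anonymous. Incentivizing high quality crowdsourcing information using Bayesian inference and reinforcement learning. Manuscript.

A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *Proc. of NIPS*, 2017.

A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *Proc. of WWW*, 2013.

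A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

R. Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.

N. Goel and B. Faltings. Deep Bayesian trust: A dominant and fair incentive mechanism for crowd. In *Proc. of AAAI*, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Z. Hu, Y. Liang, Y. Liu, and J. Zhang. Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. arXiv:1806.00206, 2018.

Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *Proc. of SODA*, 2020.

Y. Liu and Y. Chen. Sequential peer prediction: Learning to elicit effort using posted prices. In *Proc. of AAAI*, 2017.

Y. Liu, J. Wang, and Y. Chen. Surrogate scoring rules. In *Proc. of EC*, 2020.

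N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.

K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *Proc. of ITCS*, 2012.

L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *Journal of Political Economy*, 128(5), 2020.

V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In *Proc. of EC*, 2016.

C. Tarsney. Exceeding expectations: Stochastic dominance as a general decision theory. arXiv:1807.10895, 2018.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Y. Zhang, S. Xu, D. Pennock, and G. Schoenebeck. Stochastically dominant peer prediction. arXiv:2506.02259, 2025.
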